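# The Price of Post-Processing: Order-Optimal Arbitrage Repair for Implied-Volatility and Call-Price Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kratsios, Limmer, Buehler, Horvath and Saqur show that a predicted call-price surface may have no nearest arbitrage-free surface, in any metric no stronger than locally uniform convergence. They infer that post-processing cannot in general restore no-arbitrage. We determine how far this obstruction extends in the weighted uniform price norms of their approximation theorem, and in uniform implied-volatility distance.

In both settings, we consider repair maps which move each prediction by at most $1+\eta$ times its distance from the arbitrage-free set. For $0<\eta\le1$, the best Lipschitz constant of such a map has order exactly $1/\eta$, up to absolute constants. Repaired price surfaces are continuous. Repaired volatility surfaces give continuous prices whenever the prediction is bounded and uniformly continuous in log-maturity. The main step is geometric: two arbitrage-free volatility surfaces at uniform distance $\delta$ are joined by an arbitrage-free path of length at most $128\delta$.

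We also show that nearest continuous arbitrage-free surfaces can fail to exist in the weighted norms, and that softmax mixtures of fixed price surfaces are not universal in uniform implied volatility.

## 1. Arbitrage-Free Post-Processing

A model which predicts option prices can be made free of static arbitrage in two ways. One can restrict its range, or one can *repair* its predictions. The arbitrage-free neural operator (AFNO) of [1] takes the first route, by mixing arbitrage-free price surfaces with softmax weights. Part of its motivation is [1, Theorem 5.1], according to which a nearest arbitrage-free correction need not exist.

That theorem rests on the arbitrage-free set not being closed under locally uniform convergence. It does not cover the weighted norms in which AFNOs are proved universal, where the set is closed. Nor does it cover errors in implied volatility, the unit in which the experiments of [1] are scored. The most accurate model in those experiments predicts implied volatilities directly and has no certificate.

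Nearly nearest corrections always exist. A useful one should also be *stable*, so that a small change in the prediction causes a comparably small change in the repaired surface. We ask how accurate and how stable a repair can be at the same time.

### 1.1 Contributions

#### 1.1.1 Primary Contribution

Let $L(\eta)$ be the infimum of the Lipschitz constants of repairs which are nearest up to a factor $1+\eta$. For $0<\eta\le1$, Theorems 2, 3 and 5 give the following bounds.

| Distance, over all strikes and maturities | Lower bound on $L(\eta)$ | Upper bound on $L(\eta)$ |
|---|---|---|
| Uniform implied volatility | $1/(18\eta)$ | $6656/\eta$ |
| Weighted price norms of [1] | $1/(18\eta)$ | $51/\eta$ |

The numerical constants are not optimized. We assume no smoothness, no lower bound on risk-neutral densities, and no positive lower bound on volatility.

**Why this is challenging.** Arbitrage repair has mostly been posed as an optimization over finitely many quotes, in $\ell^1$ [2] or in a transport distance [3]. In a weighted $L^2$ norm, projection onto the closed convex constraint set is $1$-Lipschitz [4], so no trade-off arises. For convex functions in the unweighted uniform norm, best approximations also admit a Lipschitz selection [5].

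The closest general result is Lindenstrauss's theorem that the non-empty bounded closed convex subsets of a Banach space form an absolute Lipschitz retract [6], [7, Chapter 1]. Sharp constants for such hyperspaces are the subject of [8]. We borrow his idea of collecting all admissible points within a fixed multiple of the minimal distance. In price coordinates, our upper bound refines this idea to obtain accuracy $1+\eta$ and continuity at maturity zero.

In volatility coordinates, the constraints are nonlinear and the convexity used in that argument is unavailable. See [9, Proposition 3.3] for an explicit failure in total variance. The price result cannot simply be transferred, because vega degenerates in the wings and at short maturities. Theorem 1 supplies the substitute for convexity.

#### 1.1.2 Secondary Contributions

The no-projection theorem of [1] extends to the weighted norms (Theorem 6). The mechanism is different: an optimal correction is forced to jump at maturity zero.

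The universality theorem of [1] does not extend to uniform implied volatility, even for two Black–Scholes targets (Proposition 7). Post-processing does give certified approximation of Lipschitz maps on compact sets in that distance (Corollary 4).

**Why this is important.** The obstruction to post-processing lies in insisting on a *nearest* correction. With any fixed tolerance, one parameter-free Lipschitz map certifies every model whose predictions lie in the relevant input space, and multiplies its error by at most $2+\eta$.

### 1.2 Organization of the Paper

Section 2 fixes the spaces and Section 3 defines the repairs. Sections 4 and 5 state the positive and negative results. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Output Spaces: Arbitrage-Free Prices and Volatilities

Write $\iota(K)=(1-K)^+$. A *call curve* is a convex function $c:[0,\infty)\to[0,1]$ with $c\ge\iota$ and $c(K)\to0$ as $K\to\infty$. Such a curve is non-increasing and $1$-Lipschitz, and $c(K)<1$ for $K>0$.

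Let $\mathcal A$ be the set of surfaces $C(T,K)$ on $[0,\infty)^2$ such that each $C(T,\cdot)$ is a call curve, $C$ is non-decreasing in $T$, and $C(0,\cdot)=\iota$. By Kellerer's theorem [10], these are the call surfaces of non-negative martingales started at $1$. Our proofs use only the shape conditions. The continuous members of $\mathcal A$ form the space $\mathcal C_{\rm AF}$ of [1, Proposition 2.5].

Let $\mathcal N$ and $\varphi$ be the standard normal distribution function and density. For $K=e^k$ and $y>0$, put
$$
B(K,y)=\mathcal N(d_+)-K\mathcal N(d_-),\qquad d_\pm=-\frac ky\pm\frac y2,
$$
and set $B(K,0)=\iota(K)$. Let $Y(K,\cdot):[\iota(K),1)\to[0,\infty)$ be the inverse of $B(K,\cdot)$. The arbitrage-free volatility surfaces are
$$
\Sigma=\{\sigma_C:C\in\mathcal A\},\qquad \sigma_C(T,K)=\frac{Y(K,C(T,K))}{\sqrt T}\quad(T,K>0).
$$

### 2.2 Input Spaces: Unconstrained Predictions

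**Volatilities.** Let $\mathcal X_{\rm vol}$ consist of the functions $x:(0,\infty)^2\to\mathbb R$ for which
$$
D(x)=\inf_{\sigma\in\Sigma}\|x-\sigma\|_\infty<\infty .
$$
Since $0\in\Sigma$, this includes all bounded functions. Distances between unbounded inputs may be infinite. We call $x$ *regular* if it is bounded and
$$
\sup_{T,K}|x(sT,K)-x(T,K)|\to0\qquad(s\to1).
$$

**Prices.** A *weight* is a continuous function $w:[0,\infty)^2\to(0,\infty)$ which tends to $0$ as $K\to\infty$, locally uniformly in $T$. Put $\|f\|_w=\sup|f|/w$. Let $\mathcal X_w$ consist of the continuous $f$ with $\|f-\iota\|_w<\infty$, and write
$$
D(f)=\inf_{C\in\mathcal C_{\rm AF}}\|f-C\|_w .
$$
For $p,\lambda>0$, the weight $w=e^{\lambda T}(1+K)^{-p}$ gives the space $\mathcal X^p_\lambda$ and the norm $\|\cdot\|_{p,\lambda}$ of [1].

**Definition ($\eta$-Repair).** An *$\eta$-repair* is a map $R:\mathcal X_{\rm vol}\to\Sigma$, or $R:\mathcal X_w\to\mathcal C_{\rm AF}$, such that every input $x$ satisfies
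$$
\|R(x)-x\|\le(1+\eta)D(x)
$$
in the corresponding distance. In particular, $R$ fixes every arbitrage-free input.

## 3. The Repair Framework

Fix $0<\eta\le1$. Both repairs return the input when its distance $D$ is zero, so assume below that $D>0$.

### 3.1 Volatilities: Envelopes of Short Paths

Let $a,b\in\Sigma$ be at finite distance. A *short path* from $a$ to $b$ is a $128\|a-b\|_\infty$-Lipschitz map $\gamma:[0,1]\to\Sigma$ with
$$
\gamma(0)=a,\qquad\gamma(1)=b,\qquad a\wedge b\le\gamma(t)\le a\vee b .
$$
Measure the suboptimality of a candidate $a$ by $\rho_x(a)=\|x-a\|_\infty/D(x)-1$. Let $S(x)$ consist of all points $\gamma(t)$ on short paths for which
$$
\rho_x(\gamma(0))\le\frac{(2-t)\eta}4,\qquad \rho_x(\gamma(1))\le\frac{(4-t)\eta}4 .
$$
Thus a candidate enters gradually as it becomes more accurate. Define, pointwise,
$$
R^{\rm vol}_\eta(x)=\sup S(x).\tag{1}
$$

### 3.2 Prices: Averages of Convex Envelopes

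For $r\ge s>D(f)$, define a cap on at-the-money prices by
$$
m_{f,s}(T)=\inf\{C(T,1):C\in\mathcal C_{\rm AF},\ \|C-f\|_w\le s\},\qquad g_{f,s}(T)=T+\int_1^2m_{f,s}(uT)\,du .
$$
Let $U_f(r,s)$ be the greatest function which is convex in $K$, non-decreasing in $T$, and bounded above by
$$
h=\min\{1,\ f+rw,\ \iota+g_{f,s}\}.\tag{2}
$$
Envelopes of this kind are classical in the study of option quotes [11]. The cap will ensure continuity at $T=0$. Finally, average over both radii:
$$
R^w_\eta(f)=\frac4{\eta^2}\int_{1+\eta/2}^{1+\eta}\int_1^{1+\eta/2}U_f\big(\alpha D(f),\beta D(f)\big)\,d\beta\,d\alpha .\tag{3}
$$

## 4. Positive Results: Stable Repair

**Theorem 1 (Arbitrage-Free Volatilities are Quasiconvex).** *Any two elements of $\Sigma$ at finite uniform distance are joined by a short path.*

*Proof sketch.* A call curve is a supremum of lines. It therefore suffices to lower one line onto a given call curve while preserving convexity. A vertical flow does this if its speed is jointly concave in strike and price. We obtain such a speed by freezing vega at the two strikes where the line meets the curve. Appendix A.2 gives the full proof.

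**Theorem 2 (Stable Repair in Implied Volatility).** *For $0<\eta\le1$, the map (1) is an $\eta$-repair with Lipschitz constant at most $6656/\eta$. If $x$ is regular, the price surface of $R^{\rm vol}_\eta(x)$ belongs to $\mathcal C_{\rm AF}$.*

*Proof.* See Appendix A.3.

**Theorem 3 (Stable Repair in Price).** *For every weight $w$ and every $0<\eta\le1$, the map (3) is an $\eta$-repair with Lipschitz constant at most $51/\eta$.*

*Proof.* See Appendix A.4.

### 4.1 Illustration: Certifying a Learned Operator

**Corollary 4.** *Let $\mathcal H$ be a metric space.*

1. *Let $N$ be any map from $\mathcal H$ into one of the two input spaces, and let $R$ be the corresponding repair. Every output of $R\circ N$ is arbitrage-free. For every target $z$ in $\Sigma$ or $\mathcal C_{\rm AF}$, respectively,*
$$
\|R(N(u))-z\|\le(2+\eta)\|N(u)-z\|.
$$
2. *Let $\mathcal K\subseteq\mathcal H$, let $F:\mathcal K\to\Sigma$ be $L$-Lipschitz, and let $u_1,\dots,u_I\in\mathcal K$ be an $\varepsilon$-net of $\mathcal K$. Put*
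$$
N(u)=\min_i\{F(u_i)+L\operatorname{dist}(u,u_i)\}.
$$
*Then $R^{\rm vol}_1\circ N:\mathcal H\to\Sigma$ is $6656L$-Lipschitz, agrees with $F$ at each $u_i$, and is within $6L\varepsilon$ of $F$ on $\mathcal K$.*

*Proof.* See Appendix A.5.

The Lipschitz bound in part 2 depends on neither the number of anchors nor the dimension of the input.

## 5. Negative Results: The Limits of Repair and of Mixing

### 5.1 Accuracy Costs Stability

**Theorem 5 (Matching Lower Bound).** *Let $0<\eta\le1$ and $p,\lambda>0$. Every $\eta$-repair on $\mathcal X^p_\lambda$ or on $\mathcal X_{\rm vol}$ has Lipschitz constant at least $1/(18\eta)$. In the volatility case, this holds already on continuous, non-negative, regular inputs.*

*Proof.* See Appendix A.6.

A nearest-point selection is an $\eta$-repair for every $\eta>0$. Hence no such selection is Lipschitz.

### 5.2 No Projections in the Weighted Norms

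**Theorem 6 (No Nearest Point in a Closed Set).** *For all $p,\lambda>0$, the set $\mathcal C_{\rm AF}\cap\mathcal X^p_\lambda$ is closed in $\mathcal X^p_\lambda$, yet some non-negative $f\in\mathcal X^p_\lambda$ has no nearest point in it.*

*Proof.* See Appendix A.7.

### 5.3 Softmax Mixtures are Not Universal in Implied Volatility

**Proposition 7.** *Let $\Psi(u)=\sum_{i=1}^I\pi_i(u)C_i$, with fixed $C_i\in\mathcal A$ and strictly positive weights summing to one. This includes every AFNO of [1, Definition 3.5]. For any inputs $u_0,u_1$ and constants $0<\sigma_0<\sigma_1$,*
$$
\max_{j=0,1}\|\sigma_{\Psi(u_j)}-\sigma_j\|_\infty\ge\frac{\sigma_1-\sigma_0}2 .
$$

*Proof.* See Appendix A.8.

This obstruction comes from the wings. It does not concern accuracy on a bounded band of strikes.

## 6. Conclusion

In the weighted norms of [1] and in uniform implied volatility, near-nearest arbitrage repair costs a Lipschitz constant of order $1/\eta$. Exact projection can fail, but every fixed tolerance permits a stable certificate.

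Our results concern existence and stability, and we make no claim about running time. In particular, (1) is a supremum over an infinite family. An efficient implementation and the best numerical constants remain open.

## Appendix A. Proofs

### A.1 Auxiliary Results

On the open convex set $\Omega=\{(K,c):K>0,\ \iota(K)<c<1\}$, regard vega as a function of strike and price:
$$
V(K,c)=\varphi(d_+)=K\varphi(d_-)\quad\text{at }y=Y(K,c).
$$
Then $\partial_cY=1/V$. Put–call symmetry gives
$$
Y(K,c)=Y(1/K,c^*),\qquad V(K,c)=K\,V(1/K,c^*),\qquad c^*=\frac{c-1+K}K .\tag{4}
$$

Let $M(z)=\mathcal N(z)/\varphi(z)=\int_0^\infty e^{zu-u^2/2}du$. Then $M'(z)=1+zM(z)>0$. Gordon's inequalities [12] state that $z/(1+z^2)\le M(-z)\le1/z$ for $z>0$. Consequently,
$$
M'(-z)\le\frac1{1+z^2}\qquad(z>0).\tag{5}
$$

**Lemma A.1 (Closure).** *Let $x$ be a pointwise supremum or a pointwise limit of elements of $\Sigma$. If $x\le\sigma+r$ for some $\sigma\in\Sigma$ and some constant $r$, then $x\in\Sigma$.*

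*Proof.* Convexity in strike, monotonicity in maturity and the bounds $\iota\le C\le1$ pass to suprema and limits of prices. For decay in strike we use the known criterion (cf. [13])
$$
B(e^k,y(k))\to0\iff\sqrt{2k}-y(k)\to\infty\qquad(k\to\infty).
$$
To check it, note that $d_-\le-\sqrt{2k}$, so $K\mathcal N(d_-)=\varphi(d_+)M(d_-)\to0$. Thus $B\to0$ exactly when $d_+\to-\infty$, where we set $d_+=-\infty$ if $y=0$. If $y\le\sqrt{2k}$, then $d_+\le-(\sqrt{2k}-y)$. Conversely, $d_+$ increases in $y$, and its value at $y=\sqrt{2k}-A$ tends to $-A$ for each fixed $A$.

The criterion is unaffected by adding $r\sqrt T$ to $y$. ∎

**Lemma A.2 (Vega at a Fixed Price).** *The following hold on $\Omega$.*

1. *$V(K,\cdot)$ is concave.*
2. *If $K\le K'$, and either $K'\le1$ or $c\ge\frac12$, then $V(K,c)\le V(K',c)$.*
3. *$(K-1+c)V(K,c)$ is non-decreasing in $K\ge1$.*
4. *If $1\le K\le K'$, then $V(K',c)\le2V(K,c)$.*

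*Proof.* We have $\partial_cV=\partial_y\log\varphi(d_+)=k^2/y^3-y/4$, which decreases in $y$. This proves part 1.

Now fix $c$. Then $dy/dk=M(d_-)$, and $\partial_yd_+=-d_-/y$. Hence
$$
\frac{d}{dk}d_+=-\frac{M'(d_-)}y<0,\qquad\frac d{dk}\log V=\frac{d_+M'(d_-)}y .
$$
(The first inequality is a form of the monotonicity observed by Fukasawa [14].) If $K\le1$, then $d_+>0$. The same holds if $c\ge\frac12$, because $\mathcal N(d_+)>c$. This proves part 2.

Part 3 needs checking only where $d_+<0$. There we have
$$
\frac{K-1}K\le k\le y|d_-|,\qquad c=\int_0^y\varphi(d_+(k,y'))\,dy'\le y\varphi(d_+).
$$
Using $|d_+|\le|d_-|$ and (5),
$$
\frac{K-1+c}K\left|\frac d{dk}\log V\right|\le\big(d_-^2+|d_+|\varphi(d_+)\big)M'(d_-)\le1 .
$$
This is the required differential inequality.

For part 4, if $d_+\le0$ at $(K,c)$, then $V(K',c)\le V(K,c)$. Otherwise
$$
V(K,c)\ge V(1,c)=\mathcal I\big((1-c)/2\big),\qquad\mathcal I=\varphi\circ\mathcal N^{-1}.
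$$
The function $\mathcal I$ is concave, symmetric about $\frac12$, and vanishes at $0$. Put $u=\min\{1-c,\frac12\}$. Since $\mathcal N(d_+)>c$,
$$
V(K',c)\le\mathcal I(u)\le2\mathcal I(u/2)\le2\mathcal I\big((1-c)/2\big).\qquad∎
$$

### A.2 Proof of Theorem 1

We first show that freezing vega at an endpoint changes the maximal volatility gap by at most a constant factor.

**Lemma A.3 (Frozen Vega).** *Let $P$ be convex and non-increasing on $(0,\infty)$, with $\iota\le P\le1$. Let $\ell$ be affine. Suppose that $J=\{\ell>P\}$ is an interval $(K_1,K_2)$ with $0<K_1<K_2<\infty$, that $\ell<1$ on $J$, and that*
$$
\int_{P(K)}^{\ell(K)}\frac{dc}{V(K,c)}\le\delta\qquad(K\in J).\tag{6}
$$
*If $K_2>1$, then*
$$
\int_{P(K)}^{\ell(K)}\frac{dc}{V(K_2,c)}\le16\delta\qquad(K\in J).
$$

*Proof.* Put $\kappa=K_2-1$. Parts 2 and 3 of Lemma A.2 give
$$
\frac{V(K,c)}{V(K_2,c)}\le\frac{\kappa+c}{(K-1)^++c}\qquad\big(K\in J,\ (K,c)\in\Omega\big).\tag{7}
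$$
Fix $K\in J$. Call a price $c\in(P(K),\ell(K))$ *exceptional* if $K<1+\kappa/4$ and $c<\min\{\kappa/4,\frac12\}$. For every other price, the left side of (7) is at most $5$, by (7) or by Lemma A.2(2). These prices contribute at most $5\delta$.

Suppose that an exceptional price exists. Then $1-K\le\iota(K)<\kappa/4$, so
$$
K':=\frac{K+K_2}2>1+\frac{3\kappa}8 .
$$
At $K'$, the ratio in (7) is therefore at most $8/3$.

The gap $\ell-P$ is concave and vanishes at $K_2$. Its value at $K'$ is thus at least half its value at $K$, and
$$
c'=P(K')+\tfrac12\big(c-P(K)\big)
$$
lies in $(P(K'),\ell(K'))$. Since $P$ is non-increasing, $c'\le c$.

The function $V(K_2,\cdot)$ is positive and concave on $(0,1)$. For exceptional $c$, it follows that
$$
V(K_2,c)\ge\frac{1-c}{1-c'}V(K_2,c')\ge\tfrac12V(K_2,c').
$$
As $dc=2\,dc'$, the exceptional prices contribute at most $4\cdot\frac83\delta$, by (6) at $K'$. Finally, $5+\frac{32}3<16$. ∎

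**Lemma A.4 (Removing One Line).** *Let $P$ be a call curve, and let $P,\ell$ satisfy the hypotheses of Lemma A.3, without the condition $K_2>1$. There are call curves $c_t$, $0\le t\le32\delta$, which decrease from $c_0=P\vee\ell$ to $c_{32\delta}=P$, such that $t\mapsto Y(K,c_t(K))$ is $2$-Lipschitz for every $K>0$.*

*Proof.* **Step 1: a concave speed.** On $\Omega$, define
$$
v_+(K,c)=V(K_2,c)\quad\text{if }K_2>1,\qquad
v_-(K,c)=K\,V\Big(\frac1{K_1},\frac{c-1+K}K\Big)\quad\text{if }K_1<1 .
$$
At least one of these is defined. Let $v$ be the minimum of those that are.

Each is positive and jointly concave, by Lemma A.2(1). For $v_-$, we use that the perspective of a concave function is concave. Thus $v$ is concave, and it remains concave when extended by zero to $\overline\Omega$. Lemma A.2(4) and (4) give
$$
v(K,c)\le2V(K,c)\qquad(K\in J).\tag{8}
$$

The reflected pair
$$
P^*(K)=1-K+KP(1/K),\qquad\ell^*(K)=1-K+K\ell(1/K)
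$$
also satisfies the hypotheses of Lemma A.3, on $(1/K_2,1/K_1)$. Indeed, $P^*$ is convex and lies between $\iota$ and $1$, so it is non-increasing, and (4) preserves (6). Apply that lemma to the original pair if $K_2>1$, and to the reflected pair if $K_1<1$. Adding the bounds gives
$$
\tau(K,c):=\int_c^{\ell(K)}\frac{du}{v(K,u)}\le32\delta\qquad\big(K\in J,\ P(K)\le c\le\ell(K)\big).
$$

**Step 2: the flow.** For $K\in J$, let $c_t(K)$ be the least $c\in[P(K),\ell(K)]$ with $\tau(K,c)\le t$. Off $J$, put $c_t=P$. Each price over $J$ falls at speed $v$ until it reaches $P(K)$, and then stops. This gives the stated endpoints, and (8) gives the Lipschitz bound.

**Step 3: convexity.** Let $K=\alpha K_a+(1-\alpha)K_b$, where $K_1\le K_a<K<K_b\le K_2$. Put
$$
n_t=\alpha c_t(K_a)+(1-\alpha)c_t(K_b).
$$
This function is continuous and non-increasing, and is $C^1$ away from at most two times. Also $n_0=\ell(K)$ and $n_t\ge P(K)$.

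While $n_t>P(K)$, concavity and non-negativity of $v$ give $-\dot n_t\le v(K,n_t)$. Hence $\tau(K,n_t)\le t$. This inequality persists if $n_t$ reaches $P(K)$. Therefore $c_t(K)\le n_t$, and $c_t$ is convex on $[K_1,K_2]$.

Finally, $c_t\ge P$ on $J$, with equality off $J$. Its right slope at $K_1$ is thus at least that of $P$, and its left slope at $K_2$ is at most that of $P$. So $c_t$ is convex on $[0,\infty)$. It lies between $P$ and $P\vee\ell$, and is a call curve. ∎

*Proof of Theorem 1.* First let $P\le Q$ be in $\mathcal A$, with $\sigma_Q-\sigma_P\le\delta$. Consider all pairs $(S,\ell)$ such that $S>0$, the affine function $\ell$ has negative slope, $\ell<Q(S,\cdot)$ on $[0,\infty)$, and $\ell>P(S,\cdot)$ somewhere.

For such a pair, $\ell(0)<1$ and $\ell(K)\to-\infty$. Hence Lemma A.4 applies to $P(S,\cdot)$ and $\ell$, with $\delta\sqrt S$ in place of $\delta$. Denote the resulting curves by $c^{S,\ell}_t$. For $0\le u\le1$, set
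$$
C_u(T,K)=P(T,K)\vee\sup_{(S,\ell):\,S\le T}c^{S,\ell}_{32\delta\sqrt S\,(1-u)}(K).
$$
This surface is convex in $K$, non-decreasing in $T$, and lies between $P$ and $Q$. Thus $C_u\in\mathcal A$.

Clearly $C_0=P$. Wherever $Q(T,K)>P(T,K)$, a supporting line of $Q(T,\cdot)$ at $K$ has negative slope. Lowering it by arbitrarily small amounts shows that $C_1=Q$.

At maturity $T$, the implied volatility of each term in the supremum is $64\delta\sqrt{S/T}$-Lipschitz in $u$. Since $S\le T$, the path $u\mapsto\sigma_{C_u}$ is $64\delta$-Lipschitz.

For general $a,b\in\Sigma$, we have $a\vee b\in\Sigma$. Join $a$ to $a\vee b$, and then $a\vee b$ to $b$, each at double speed. The result is a short path. ∎

### A.3 Proof of Theorem 2

Write $R=R^{\rm vol}_\eta$.

**Accuracy.** If $D(x)=0$, then $x\in\Sigma$ by Lemma A.1. Otherwise, constant paths show that $S(x)$ is non-empty. Short paths stay between the minimum and maximum of their endpoints, so every member of $S(x)$ is within $(1+\eta)D(x)$ of $x$. The same is true of the supremum, which lies in $\Sigma$ by Lemma A.1.

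**Stability.** Let $\delta=\|x-x'\|_\infty<\infty$, $D=D(x)$ and $D'=D(x')$. Then $|D-D'|\le\delta$, and accuracy gives
$$
\|R(x)-R(x')\|_\infty\le2D+2D'+\delta\le4D'+3\delta .
$$
If $D'\le12\delta/\eta$, this is at most $51\delta/\eta$.

Otherwise, put $\varepsilon=12\delta/(\eta D')<1$. Then $0<D\le\frac{13}{12}D'$. Whenever $\rho_x(a)\le1$,
$$
\|x'-a\|_\infty\le(1+\rho_x(a))D'+3\delta,\qquad\text{so}\qquad\rho_{x'}(a)\le\rho_x(a)+\frac{\varepsilon\eta}4 .
$$
Take $\gamma(t)\in S(x)$, with $\gamma$ and $t$ as in the definition, and let $a,b$ be the endpoints of $\gamma$.

- If $t\ge\varepsilon$, then $\gamma(t-\varepsilon)\in S(x')$.
- If $t<\varepsilon$, note that $\rho_{x'}(a)\le3\eta/4$. Choose $a_0$ with $\rho_{x'}(a_0)\le\eta/4$. Theorem 1 gives a short path from $a_0$ to $a$, and evaluating it at time $1$ shows that $a\in S(x')$.

In both cases, $S(x')$ contains a point whose distance from $\gamma(t)$ is at most
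$$
128\varepsilon\|a-b\|_\infty\le512\,\varepsilon D\le6656\,\delta/\eta .
$$
Taking suprema gives $R(x)\le R(x')+6656\,\delta/\eta$. Exchanging $x$ and $x'$ proves the Lipschitz bound.

**Continuity.** Define $(E_sx)(T,K)=\sqrt s\,x(sT,K)$. On prices, this is the time change $T\mapsto sT$. It preserves $\Sigma$ and the pointwise order, and multiplies all distances by $\sqrt s$. Therefore $S(E_sx)=E_sS(x)$, so $R$ commutes with $E_s$.

For regular $x$, it follows that
$$
\|E_sR(x)-R(x)\|_\infty\le\frac{6656}\eta\|E_sx-x\|_\infty\to0\qquad(s\to1).
$$
Thus the repaired prices are continuous in $T>0$. They tend to $\iota$ as $T\downarrow0$, because $R(x)$ is bounded. Since they are $1$-Lipschitz in $K$, they are jointly continuous. ∎

### A.4 Proof of Theorem 3

If $D(f)=0$, then $f$ is a continuous pointwise limit of arbitrage-free surfaces. It decays in strike because $w$ does. Hence $f\in\mathcal C_{\rm AF}$.

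Now fix $r\ge s>D(f)$, and write $U=U_f(r,s)$ and $g=g_{f,s}$.

**Step 1: $U\in\mathcal C_{\rm AF}$.** The function $m_{f,s}$ is non-decreasing and tends to $0$ at $0$. So $g$ is continuous and non-decreasing, with $g(0)=0$ and $g(T)>m_{f,s}(T)$ for $T>0$.

Some arbitrage-free surface lies below $f+sw$, so $\iota\le f+rw$. The obstacle $h$ in (2) therefore satisfies $\iota\le h\le1$ and $h(0,\cdot)=\iota$. It decays in strike, locally uniformly in maturity. Hence $U\in\mathcal A$, and $h$ is uniformly continuous on each strip $[0,S]\times[0,\infty)$.

For $T_1<T_2$, let $\varepsilon$ be the supremum of $|h(T,K)-h(T_2,K)|$ over $T_1\le T\le T_2$ and $K\ge0$. Consider the surface equal to $\iota$ for $T<T_1$ and to $\iota\vee(U(T_2,\cdot)-\varepsilon)$ for $T\ge T_1$. It is a competitor in the definition of $U$. Thus
$$
0\le U(T_2,\cdot)-U(T_1,\cdot)\le\varepsilon,
$$
which proves continuity.

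**Step 2: accuracy.** Given $T_0>0$, choose $C\in\mathcal C_{\rm AF}$ with $\|C-f\|_w\le s$ and $C(T_0,1)\le g(T_0)$. Every call curve satisfies $c\le\iota+c(1)$. Hence the surface equal to $\iota$ before $T_0$, and to $C(T_0,\cdot)$ from $T_0$ onwards, is a competitor. This gives $U(T_0,\cdot)\ge C(T_0,\cdot)$. Including $T=0$ by continuity, we obtain
$$
f-sw\le U_f(r,s)\le f+rw .\tag{9}
$$
The integrand in (3) is monotone in each parameter, so it is Lebesgue measurable. By dominated convergence, its average lies in $\mathcal C_{\rm AF}$. By (9), $R^w_\eta$ is an $\eta$-repair.

**Step 3: stability.** Put $\delta=\|f-f'\|_w$, $D=D(f)$ and $D'=D(f')$. If either distance vanishes, accuracy bounds the distance between the repairs by $3\delta$. Assume both are positive.

The ball of radius $s-\delta$ about $f'$ lies in the ball of radius $s$ about $f$. Comparing obstacles gives
$$
U_f(r,s)\le U_{f'}(r',s')\qquad\text{if }r'\ge r+\delta\text{ and }D'<s'\le s-\delta .
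$$
With $\varepsilon=3\delta/D'$, it follows that
$$
U_f(\alpha D,\beta D)\le U_{f'}\big((\alpha+\varepsilon)D',(\beta-\varepsilon)D'\big)
$$
whenever both parameter pairs lie in the interior of the square of integration.

Couple the two averages by translating this square by $(\varepsilon,-\varepsilon)$, modulo its side length $\eta/2$. The proportion of points which wrap around is at most $\min\{1,4\varepsilon/\eta\}$. At these points, (9) bounds the difference by $(4D'+3\delta)w$. Hence
$$
\frac{R^w_\eta(f)-R^w_\eta(f')}w\le\frac{16\varepsilon D'}\eta+3\delta\le\frac{51\delta}\eta .
$$
Exchanging $f$ and $f'$ completes the proof. ∎

### A.5 Proof of Corollary 4

Part 1 follows from $D(N(u))\le\|N(u)-z\|$ and the triangle inequality.

In part 2, $N$ is McShane's extension [15]. It is $L$-Lipschitz and equals $F$ at each $u_i$, so it takes values in $\mathcal X_{\rm vol}$. On $\mathcal K$, it satisfies $F\le N\le F+2L\varepsilon$. Apply Theorem 2 and part 1 with $\eta=1$. ∎

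### A.6 Proof of Theorem 5

A repair fixes the arbitrage-free inputs, so its Lipschitz constant is at least $1$. We may therefore assume $\eta<1/18$.

We construct two nearby inputs. For the first, an asymmetric butterfly forces the repaired at-the-money price up. For the second, a long calendar spread forces it down.

**Step 1: common coordinates.** Write $\xi(C)=C/w$ in the price case and $\xi(C)=\sigma_C$ in the volatility case. Both distances are uniform distances in $\xi$. At a point $(T,K)$ with price $c$,
$$
\frac{dc}{d\xi}=\mu(T)\,\omega(K,c).
$$
Here $(\mu,\omega)=(e^{\lambda(T-1)},\,w(1,K))$ for prices, and $(\mu,\omega)=(\sqrt T,\,V(K,c))$ for volatilities.

In both cases, $\mu$ is continuous, increasing and unbounded, with $\mu(1)=1$. The function $\omega$ is positive and continuous near $(1,B(1,1))$. Call its value there $\omega_*$. Fix $T_*>1$ with $\mu(T_*)=1/(4\eta)$.

**Step 2: two arbitrage-free surfaces.** Put
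$$
G(T,K)=B(K,\sqrt{T\wedge1}),\qquad s(T)=(1-\sqrt T)^+,
$$
with $G(T,0)=1$. For small $h>0$, let $\ell$ be the line meeting $G(1,\cdot)$ at $1-h$ and $1+h$. Tilt it about the right intersection:
$$
\ell'(K)=\ell(K)-\varepsilon\,\frac{1+h-K}h .
$$
By strict convexity, we can choose $0<\varepsilon\le h$ so small that $\ell'(1)>G(1,1)$ and $\ell'\le G(1,\cdot)$ on $[1+h,\infty)$. Define
$$
A=G\vee(\ell-s),\qquad A'=G\vee(\ell'-s).
$$

Vega is less than $\frac12$, so $G(T,\cdot)\ge G(1,\cdot)-s(T)/2$. Hence both surfaces equal $G$ unless $|K-1|<h$ and $s(T)\le4h$. They belong to $\mathcal C_{\rm AF}\cap\mathcal X^p_\lambda$, and their implied volatilities are continuous and regular. Moreover, $0\le A-A'\le2\varepsilon$.

Put $r=\varepsilon/\omega_*$ and $\Delta=\xi(A)-\xi(A')$. Consider the points
$$
z_0=(1,\,1+(1-8\eta)h),\qquad z_1=(1,1),\qquad z_2=(1,1+h),\qquad z_3=(T_*,1).
$$
Below, $o(1)$ refers to $h\to0$ with $\eta$ fixed. Step 1 gives
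$$
0\le\Delta\le(2+o(1))r,\qquad\Delta(z_0)\le(8\eta+o(1))r,\qquad\Delta(z_3)=(4\eta+o(1))r .\tag{10}
$$

**Step 3: the inputs.** Choose a continuous $\beta:(0,\infty)^2\to[0,1]$ with $\beta(z_0)=1$, whose compact support lies in $\{\Delta<9\eta r\}$ and avoids $z_2,z_3$. In $\xi$-coordinates, set
$$
x=\xi(A)-r+2r\beta,\qquad x'=\max\{x-9\eta r,\ \xi(A')-r\}.
$$
For small $h$, (10) gives $\Delta\le(2+9\eta-2\beta)r$ everywhere. Therefore
$$
\|x-\xi(A)\|_\infty\le r,\qquad\|x'-\xi(A')\|_\infty\le r,\qquad\|x-x'\|_\infty\le9\eta r .
$$
Also $x'(z_3)=\xi(A')(z_3)-r$.

Replace each input by its maximum with $\xi(\iota)$. This preserves the three bounds and, for small $h$, the values at $z_0,z_2,z_3$. The volatility inputs are now continuous, non-negative and regular.

**Step 4: the repairs separate.** Let $C,C'$ be the price surfaces of the two repairs. Each is within $(1+\eta)r$ of its input. Converting to prices gives
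$$
\begin{aligned}
C(z_0)&\ge A(z_0)-(\eta+o(1))\varepsilon,\\
C(z_2)&\le A(z_2)+(\eta+o(1))\varepsilon,\\
C'(z_3)&\le A'(z_3)+(\tfrac14+o(1))\varepsilon .
\end{aligned}
$$
Convexity gives $C(z_0)\le8\eta\,C(z_1)+(1-8\eta)C(z_2)$, and $A$ satisfies this relation with equality. Hence
$$
C(z_1)\ge A(z_1)-(\tfrac14+o(1))\varepsilon .
$$
On the other hand, $A'(z_3)=A(z_1)-\varepsilon$. Monotonicity in maturity gives
$$
C'(z_1)\le C'(z_3)\le A(z_1)-(\tfrac34-o(1))\varepsilon .
$$
The repairs are thus at least $(\frac12-o(1))r$ apart, while the inputs are at most $9\eta r$ apart. Letting $h\to0$ proves the bound. ∎

### A.7 Proof of Theorem 6

Closedness was shown at the start of Appendix A.4. Put $w=e^{\lambda T}(1+K)^{-p}$, $r=e^{-2\lambda}/8$ and $\theta=r(5/2)^{-p}$. Define
$$
\ell(K)=1-K+\theta(K-\tfrac12),\qquad b=\iota\vee\ell,\qquad q=b-\iota .
$$
Then $b$ is a call curve. The function $q$ is supported in $[\frac12,\frac32]$ and satisfies $0\le q\le\theta/2$. In particular, $q\le rw$.

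Choose a continuous $\psi:[0,\infty)^2\to[-1,1]$, supported in $[0,2]\times[\frac14,\frac78]$, with
$$
\psi(1,\tfrac12)=-1,\qquad\psi(T,\tfrac12+T)=1\quad(0\le T\le\tfrac14).
$$
Set
$$
f=b+\min\{rw\psi,\ rw-(q-\theta T)^+\}.
$$
This function equals $b$ off the support of $\psi$. On that support, $f\ge b-rw\ge0$. So $f$ is a non-negative element of $\mathcal X^p_\lambda$.

The surfaces $C_n=\iota+(nT\wedge1)q$ belong to $\mathcal C_{\rm AF}$, and
$$
-rw\le f-C_n\le rw+\frac\theta n\mathbf 1_{\{K\le3/2\}} .
$$
Thus $D(f)\le r$.

Suppose that some $C\in\mathcal C_{\rm AF}$ satisfies $\|C-f\|_{p,\lambda}\le r$. The value of $f$ at $(1,\frac12)$ forces $C(1,\frac12)\le\frac12$. Hence $C(T,\frac12)=\ell(\frac12)$ for all $T\le1$.

Along the segment where we prescribed $\psi=1$, we have $q=\theta T$. Therefore
$$
C(T,\tfrac12+T)\ge\ell(\tfrac12+T)\qquad(0<T\le\tfrac14).
$$
By convexity, $C(T,1)\ge\ell(1)=\theta/2$ for all these $T$. This contradicts continuity and $C(0,1)=0$. So $D(f)=r$, and the infimum is not attained. ∎

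### A.8 Proof of Proposition 7

With $\Lambda=\max_i\pi_i(u_1)/\pi_i(u_0)$, we have $\Psi(u_1)\le\Lambda\Psi(u_0)$. Suppose that both errors are at most $\varepsilon<(\sigma_1-\sigma_0)/2$. At maturity $1$, this gives
$$
B(K,\sigma_1-\varepsilon)\le\Lambda\,B(K,\sigma_0+\varepsilon)\qquad(K>0).
$$
For fixed $y>0$, the Gaussian tail gives $\log B(K,y)\sim-(\log K)^2/(2y^2)$ as $K\to\infty$. Since $\sigma_1-\varepsilon>\sigma_0+\varepsilon$, this is a contradiction. ∎
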